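\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}

\title{Full replica symmetry breaking in the\\ $m$-annealed Franz-Parisi potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi complexity of a glass is obtained from the $m$-annealed Franz-Parisi potential, the free energy of $m$ clones held at a common mutual overlap. For the pure $p$-spin spherical model in zero field, this potential has been computed with one step of replica symmetry breaking (RSB), which is exact for a single copy. In this paper, we ask whether cloning preserves that exactness. For $p=3$ and integer $m$, we prove that one step suffices at all temperatures and overlaps if and only if $m\le4$. With six or seven clones, the system has \emph{full} RSB on an interval of overlaps at every temperature $T\le2/3$. This range extends through the liquid phase to beyond the mode-coupling temperature. With eight or more clones, it has exactly two steps of RSB on such an interval. These two phases begin on a line that we find in closed form, on the flank of the potential that descends to the secondary minimum. The classification near this line extends to general $p$ through two explicit thresholds on $m$. The proofs reduce the clones to a two-species spherical model, whose free energy formula we take from the literature (for odd $p$, from recent preprints).
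\end{abstract}

\tableofcontents

\section{Introduction}

The metastable states of a mean-field glass are too numerous to be listed, and they are usually probed by coupling several copies of the system. Monasson's method \cite{Monasson} and the Franz-Parisi potential \cite{FP} both follow this idea. Kurchan and Levine \cite{KL} observed that the number $m$ of copies, or clones, is a R\'enyi index. Javerzat, Bertin and Ozawa \cite{JBO} then expressed the R\'enyi complexity as
\begin{equation}
\Sigma^{\rm Renyi}(m)=\frac{\beta V^{\rm Anneal}(m,q_{\rm EA})}{m-1}\,,
\end{equation}
where $V^{\rm Anneal}(m,q)$ is the free energy cost of keeping $m$ clones at mutual overlap $q$, and $q_{\rm EA}$ is its secondary minimum. R\'enyi complexities have since been used in the study of liquids and glasses \cite{JJKO}.

The standard testing ground for these constructions is the pure $p$-spin spherical model, for which one step of replica symmetry breaking (RSB) is exact at every temperature \cite{CS,Talagrand}. The familiar routes to a richer structure change the model. Ising spins give Gardner's transition to full RSB \cite{Gardner}, and mixtures of different values of $p$ give full or two-step RSB \cite{CL}. Coupled copies of the pure model were studied with a one-step Ansatz in Refs.~\cite{FPV,KPV}. Within that Ansatz, Ref.~\cite{JBO} found three regimes as $q$ increases: a replica symmetric (RS) one, an intermediate regime RSB$_a$ that was treated numerically, and an explicit regime RSB$_b$.

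On the mathematical side, Panchenko and Talagrand \cite{PT} bounded the free energy of constrained copies by an optimization over paths of $m\times m$ matrices. Ko \cite{Ko} proved that the bound is sharp for even interactions, and Chen \cite{Chen} recently obtained a variational formula without convexity. These formulas leave the optimizer to be found. To our knowledge, it has not been asked whether one step remains enough as the R\'enyi index grows.

In this paper, we show that it does not. In Sec.~\ref{sec:model} we reduce the potential to a convex minimization over measures on a rectangle. In Sec.~\ref{sec:b} we prove that the RSB$_b$ solution is exact down to an explicit overlap $q_G$, for temperatures up to a value $T_0$ above the mode-coupling temperature, provided that its breaking parameter at $q_G$ is below one. In Sec.~\ref{sec:three} we determine the solution just below $q_G$. For $3\le p\le6$, it has one step for $m\le5$, full RSB for $m=6,7$, and two steps for $m\ge8$. In Sec.~\ref{sec:p3} we treat all overlaps for $p=3$, and find that the one-step Ansatz is exact for up to four clones and already fails for five. The proofs are given in the appendices.

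\section{Clones of the $p$-spin spherical model}\label{sec:model}

\subsection{Definition of the model}

Fix an integer $p\ge3$ and a temperature $T=1/\beta>0$. The Hamiltonian $H$ is the centered Gaussian polynomial on $\mathbb R^N$ with
\begin{equation}
\beta^2\,\E\,H(\sigma)H(\sigma')=N\xi(\sigma\cdot\sigma'/N)\,,\qquad \xi(r)=\tfrac12\beta^2r^p\,.
\end{equation}
We write $n=m-1$ throughout. For an integer $m\ge2$ and $-1/n<q<1$, let
\begin{equation}\label{eq:Phi}
\Phi(m,q)=\lim_{\epsilon\to0}\lim_{N\to\infty}\frac1N\E\log\int e^{-\beta\sum_aH(\sigma^a)}\prod_{a<b}\mathbf 1\Big\{\Big|\frac{\sigma^a\cdot\sigma^b}N-q\Big|\le\epsilon\Big\}\prod_{a=1}^m\dd\sigma^a\,,
\end{equation}
where $\dd\sigma$ is the uniform probability on the sphere of radius $\sqrt N$. The inner limit may be read as either $\limsup$ or $\liminf$. The potential is
\begin{equation}
\beta V^{\rm Anneal}(m,q)=m\Phi_1-\Phi(m,q)\,,
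\end{equation}
where $\Phi_1$ is the same limit for one copy. Above the Kauzmann temperature, $\Phi_1=\beta^2/4$.

\subsection{Variational formula}

Two replicas of the cloned system have an $m\times m$ matrix of overlaps. If this matrix is invariant under relabeling of the clones, we write its diagonal entries as $u+nv$ and its other entries as $u-v$. Then $u$ is the overlap between the two centers of mass, and $nv$ is the overlap between the displacements of a clone from these centers. The self-overlaps are
\begin{equation}
\bar u=\frac{1+nq}m\,,\qquad \bar v=\frac{1-q}m\,,\qquad\text{so that}\quad \bar u+n\bar v=1\,,\quad \bar u-\bar v=q\,.
\end{equation}
With $\zeta=m^2\xi$, the covariance of the total energy becomes
\begin{equation}\label{eq:Xi}
\Xi(u,v)=m\,\xi(u+nv)+mn\,\xi(u-v)=\sum_{k=0}^p\frac{n^k+(-1)^kn}{m}\,\frac{\zeta^{(k)}(u)}{k!}\,v^k\,.
\end{equation}
The fractions $(n^k+(-1)^kn)/m$ are nonnegative. For $k=0,\dots,4$ they equal $1$, $0$, $n$, $n(n-1)$ and $n(n^2-n+1)$.

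The order parameter is a probability measure $\nu$ with compact support in $\mathcal R=[0,\bar u)\times[0,\bar v)$. Define
\begin{equation}
\chi_u(s)=\int_s^{\bar u}\nu(u\le r)\,\dd r\,,\qquad S_u=\int_0^{\bar u}\Big(\frac1{\chi_u(s)}-\frac1{\bar u-s}\Big)\dd s\,,
\end{equation}
and define $\chi_v$ and $S_v$ in the same way. The Crisanti-Sommers functional of the clones is given by
\begin{equation}\label{eq:P}
2\cP(\nu)=\log(1+nq)+n\log(1-q)+\Xi(\bar u,\bar v)-\int\Xi\,\dd\nu+S_u+nS_v\,.
\end{equation}

\begin{proposition}\label{prop}
For every real $m\ge2$, the functional $\cP$ has a unique minimizer. Its support is totally ordered and contains the origin as an isolated point. For integer $m\ge2$, one has $\Phi(m,q)=\min\cP$.
\end{proposition}

The last assertion shows that symmetry between the clones costs nothing. It is derived in Appendix~\ref{app:A} from the free energy formula for two-species spherical models. That formula is published for the case needed at even $p$ \cite{BS}, and we take it from Refs.~\cite{CM,convexCS} for odd $p$. Theorems~\ref{th:b}--\ref{th:p3} concern the minimizer of $\cP$ and do not depend on it. For non-integer $m$ we define $\Phi=\min\cP$.

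As usual, we speak of $k$ steps of RSB when the support of the minimizer has $k+1$ points, and of full RSB when it contains an arc. The Ansatz of Ref.~\cite{JBO} is
\begin{equation}\label{eq:onestep}
\nu=x\,\delta_{(0,0)}+(1-x)\,\delta_{(u_1,v_1)}\,.
\end{equation}
In the notation used there, $q_1=u_1+nv_1$, $p_1=u_1-v_1$, $p_2=q$, and $\cP=-g-\frac m2(1+\log2\pi)$. The RS regime has $x=1$, the RSB$_a$ regime has $v_1>0$, and the RSB$_b$ regime has $v_1=0$.

\section{Phases of the cloned system}

\subsection{The RSB$_b$ regime and its boundary}\label{sec:b}

Let
\begin{equation}
A(s)=\frac{s^2}{1+s}\,,\qquad \varphi(s)=\frac{A(s)}p+\frac s{1+s}-\log(1+s)\,,\qquad \varphi'(s)=\frac{s(s+2-p)}{p(1+s)^2}\,.
\end{equation}
The function $\varphi$ has a unique positive zero $z$, is negative on $(0,z)$, and $z>p-2$. The constant $y$ of Ref.~\cite{JBO} is $1/(1+z)$. We set
\begin{equation}
\rho=\frac{p-1}{1+z}<1\,,\quad c=\frac{n+\sqrt\rho}m<1\,,\quad m_1=2+\frac{2z\sqrt\rho}{p-2}\,,\quad T_0^2=\frac{2(p-1)(p-2)^{p-2}}{p^{p-1}}\,.
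\end{equation}
The temperature $T_0$ exceeds the mode-coupling temperature, because $T_0^2/T_{\rm mct}^2=4(1-1/p)^p>1$. For $T\le T_0$, let $u_G$ and $q_{\rm EA}$ be the largest solutions in $(0,1)$ of
\begin{equation}
\xi''(u_G)(1-u_G)^2=c^2\,,\qquad \xi''(q_{\rm EA})(1-q_{\rm EA})^2=\rho\,.
\end{equation}
Finally, with $\tau=\xi'''/(2\xi''^{\,3/2})$, define
\begin{equation}\label{eq:qG}
q_G=1-\frac{1-u_G}c\,,\qquad x_1=\frac{m_1-2}m\,\tau(u_G)\,,\qquad x_2=\frac{m-2}m\,\tau(u_G)\,.
\end{equation}
We will see that $\tau(u_G)<1$. The condition $x_1<1$ below is therefore automatic for $m\ge m_1-2$.

\begin{theorem}\label{th:b}
Let $p\ge3$, $m\ge2$ and $T\le T_0$, and assume $x_1<1$. For $q_G\le q<1$, the minimizer is the RSB$_b$ measure, that is, Eq.~\eqref{eq:onestep} with $v_1=0$, $u_1\in[u_G,\bar u)$ and
\begin{equation}\label{eq:b}
\zeta''(u_1)(\bar u-u_1)^2=\rho\,,\qquad x=z\,\frac{\bar u-u_1}{u_1}\,.
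\end{equation}
Moreover $0<q_G<q_{\rm EA}$. The potential decreases strictly on $[q_G,q_{\rm EA}]$ and has a local minimum at $q_{\rm EA}$.
\end{theorem}

In this range, the R\'enyi complexity computed in Ref.~\cite{JBO} is thus the exact value at the secondary minimum.

\subsection{Three ways of leaving the RSB$_b$ regime}\label{sec:three}

The second threshold $m_2>2$ is the larger root of
\begin{equation}\label{eq:Gamma}
\Gamma(m)=\frac{p-3}{p-2}\,(m^2-3m+3)+\frac{3\rho}{1-\rho}\,(m-1)-\frac32\,(m-2)^2\,.
\end{equation}
This concave quadratic is positive on $[2,m_2)$ and negative beyond $m_2$.

\begin{theorem}\label{th:main}
Let $p\ge3$, $m\ge2$ and $T\le T_0$, and assume $x_1<1$. In each of the following cases there is $\epsilon>0$ such that, for $q_G-\epsilon<q<q_G$, the minimizer has the stated form.
\begin{itemize}
\item \emph{One step, if $m<m_1$.} It is of the form \eqref{eq:onestep} with $0<v_1<u_1$, which is the RSB$_a$ regime.
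\item \emph{Full RSB, if $m_1<m<m_2$.} Its support consists of the origin and an arc $\{(\gamma(v),v):0\le v\le v_*\}$, with $v_*>0$ and $\gamma$ positive and strictly increasing. It has atoms at the origin and at the two ends of the arc, and a positive density along the arc.
\item \emph{Two steps, if $m>\max(m_1,m_2)$.} It consists of three atoms, at the origin, at a point $(u_1,0)$ and at a point $(u_2,v_2)$, with $u_2>u_1>0$ and $v_2>0$.
\end{itemize}
In the last two cases, the masses of the three atoms tend to $x_1$, $x_2-x_1$ and $1-x_2$ as $q\uparrow q_G$.
\end{theorem}

Table~\ref{tab} gives the thresholds. The brackets for $z$ follow from the sign of $\varphi$ at their endpoints, and they imply $5<m_1<6$ and $7<m_2<8$. Hence, for $3\le p\le6$, six or seven clones have full RSB just below $q_G$, and eight or more have two steps. By uniqueness of the minimizer, every one-step measure then gives a value strictly below the true potential.

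For example, take $p=3$, $m=6$ and $T=0.6$, which lies between $T_K\approx0.586$ and $T_{\rm mct}$. Full RSB starts at $q_G\approx0.529$, with $x_1\approx0.222$ and $x_2\approx0.290$, while $q_{\rm EA}\approx0.633$.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$p$ & $z$ & $m_1$ & $m_2$ & $T_{\rm mct}$ & $T_0$\\
\hline
3 & $(1.81,\,1.82)$ & 5.06 & 7.75 & 0.612 & 0.667\\
4 & $(4.11,\,4.12)$ & 5.15 & 7.60 & 0.544 & 0.612\\
5 & $(6.76,\,6.77)$ & 5.24 & 7.47 & 0.513 & 0.588\\
6 & $(9.67,\,9.68)$ & 5.31 & 7.37 & 0.496 & 0.574\\
\hline
\end{tabular}
\caption{Thresholds on the number of clones. They do not depend on the temperature.}\label{tab}
\end{table}

The thresholds have a simple interpretation. In the RSB$_b$ regime only the center of mass is frozen. It feels the energy of all $m$ clones, so its breaking parameter $x_1$ is of order $1/m$. At $q_G$ the displacements begin to freeze as well. Their cubic coupling is proportional to $m-2$, as in the $m$-state Potts glass \cite{GKS}, and it selects the breaking parameter $x_2$. A separate level can appear only if $x_2>x_1$, which is the condition $m>m_1$.

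Eliminating $u$ then leaves an effective \emph{mixed} spherical model for $v$. The response of the center of mass generates a quartic term in this model even for $p=3$. This is the middle term of Eq.~\eqref{eq:Gamma}, and it makes the new level continuous up to $m=m_2$.

\subsection{Special case of $p=3$}\label{sec:p3}

Theorem~\ref{th:main} describes a neighborhood of $q_G$. For $p=3$ we can decide whether the one-step Ansatz holds on the whole phase diagram.

\begin{theorem}\label{th:p3}
Let $p=3$. If $2\le m\le4$, the minimizer is of the form \eqref{eq:onestep}, possibly with $x=1$, for all $T>0$ and all $q\in(-1/n,1)$. If $m\ge5$ is an integer, then for every $T\le T_{\rm mct}=\sqrt{3/8}$ there is an interval of positive overlaps on which its support has more than two points.
\end{theorem}

The first part covers the usual annealed Franz-Parisi potential, $m=2$, and the value $m=2.5$ examined in detail in Ref.~\cite{JBO}. Five clones are a borderline case. They enter the RSB$_a$ regime at $q_G$, but that solution cannot be continued through all smaller overlaps.

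\section{Conclusion and discussion}

We have shown that the exactness of one-step RSB in the pure $p$-spin spherical model does not survive cloning. For $p=3$, four clones is the largest number for which it holds everywhere. Six or seven clones produce a phase of Gardner type, with a Hamiltonian that has no such phase and at temperatures where a single copy is a liquid.

The new phases do not change the R\'enyi complexity in the range of Theorem~\ref{th:b}. They may matter for its measurement. A simulation that reconstructs the potential from $q=0$ to $q_{\rm EA}$ must pass through $q_G$, and so it must equilibrate in these phases when they are present.

Several questions remain. We have not located the lower ends of the full and two-step phases, nor identified the phase that replaces RSB$_a$ for five clones, which we expect to have full RSB. Our statements describe the minimizer of the variational formula, and we have not proved convergence of the overlap distribution. The range $1<m<2$ is also outside our analysis.

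\appendix
\numberwithin{equation}{section}

\section{Derivation of the variational formula}\label{app:A}

\subsection{Properties of the minimizer}

Given $\nu$, define
\begin{equation}
f(u,v)=\Xi(u,v)-\int_0^u\frac{u-s}{\chi_u(s)^2}\,\dd s-n\int_0^v\frac{v-s}{\chi_v(s)^2}\,\dd s\,.
\end{equation}
This function is $C^2$ on $\mathcal R$. Subscripts on $f$ and $\Xi$ denote partial derivatives. By Eq.~\eqref{eq:Xi}, $f_{uv}=\Xi_{uv}>0$ for $u,v>0$. The following lemma is the two-species form of Talagrand's criterion \cite{Talagrand}. For the convexity in the marginals on which it rests, see Refs.~\cite{CIM,convexCS}.

\begin{lemma}\label{lem}
Let $m\ge2$ be real.
\begin{enumerate}
\item[(i)] A measure $\nu$ minimizes $\cP$ if and only if every point of its support maximizes $f$ on $\mathcal R$.
\item[(ii)] The minimizer exists, is unique, has totally ordered support, and is weakly continuous in $q$.
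\item[(iii)] The origin belongs to its support and is isolated in it, uniformly in $q$. On the support, $f=0$, $\nabla f=0$, and $\nabla^2f$ is negative semidefinite.
\item[(iv)] Suppose that the minimizer is not $\delta_{(0,0)}$. Let $x$ be the mass of the origin and $(u_1,v_1)$ the least other point of the support. Put $z_u=xu_1/\chi_u(u_1)$ and $z_v=xv_1/\chi_v(v_1)$. Then, at $(u_1,v_1)$,
\begin{equation}\label{eq:jump}
x^2u_1\Xi_u=A(z_u)\,,\qquad x^2v_1\Xi_v=nA(z_v)\,,\qquad \varphi(z_u)+n\varphi(z_v)=0\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions $\chi_u,\chi_v$ are affine in $\nu$, so $\cP$ is convex. The derivative of $2\cP$ at $\nu$ in the direction $\nu'-\nu$ is $-\int f\,\dd(\nu'-\nu)$. This gives the criterion.

(ii) Replace $u$ by $\min(u,\bar u-\epsilon)$, and let $d$ be the resulting decrease of $\int u\,\dd\nu$. Then $\int\Xi\,\dd\nu$ falls by at most $d\sup\Xi_u$. The function $\chi_u$ does not decrease anywhere, and it rises by $d$ on $[0,\bar u-\epsilon]$. Since $\chi_u(s)\le\bar u-s$, the term $S_u$ falls by at least $d(1/\epsilon-1/\bar u)$. The same applies to $v$. We may therefore restrict to a compact subrectangle, chosen locally uniformly in $q$. There $\cP$ is jointly continuous in $(\nu,q)$, so a minimizer exists.

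If $u<u'$ and $v<v'$, then $f(u,v)+f(u',v')>f(u,v')+f(u',v)$. Hence the maximizers of $f$ are totally ordered. A measure with ordered support is determined by its marginals, and $S_u,S_v$ are strictly convex in the marginals. This proves uniqueness, and continuity follows by compactness.

(iii) On the axes, $f_v(u,0)=0$ and $f_u(0,v)\ge0$. Thus $\nabla f=0$ at every maximizer, including those on the axes. The Hessian there is nonpositive on vectors with nonnegative entries, and hence on all vectors because $f_{uv}\ge0$.

Let $P=(u_0,v_0)$ be the least point of the support, and put $Y=u_0^2/\chi_u(u_0)^2+nv_0^2/\chi_v(v_0)^2$. The functions $\chi_u,\chi_v$ are constant below $P$. By homogeneity of $\Xi$, the condition $P\cdot\nabla f=0$ reads $p\,\Xi(P)=Y$. It follows that $P\cdot\nabla^2f\,P=(p-2)Y$, which forces $P=0$. So $\max f=f(0,0)=0$. Finally, $\nabla^2\Xi(0,0)=0$ and $\chi_u,\chi_v\le1$. Hence $f$ is strictly concave on a neighborhood of the origin that does not depend on $q$.

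(iv) On $[0,u_1]$ we have $\chi_u(s)=\chi_u(u_1)+x(u_1-s)$. Therefore
\begin{equation}\label{eq:int}
x^2u_1\int_0^{u_1}\frac{\dd s}{\chi_u^2}=A(z_u)\,,\qquad x^2\int_0^{u_1}\frac{u_1-s}{\chi_u^2}\,\dd s=\log(1+z_u)-\frac{z_u}{1+z_u}\,,
\end{equation}
and likewise for $v$. Insert these into $\nabla f=0$ and $f=0$, and use $p\,\Xi=u\Xi_u+v\Xi_v$.
\end{proof}

\subsection{Reduction to two species}

Let $m$ be an integer. We use two results from the literature.

\emph{Two-species formula.} Consider two spheres in $\mathbb R^N$ and $\mathbb R^{nN}$ with their uniform probabilities. Normalize their overlaps $u,v$ so that the self-overlaps are $\bar u,\bar v$. Take a centered Gaussian field with covariance $N\Xi(u,v)$, where $\Xi$ is a polynomial with nonnegative coefficients. Then $N^{-1}\E\log Z$ converges to the infimum of $\frac12[\Xi(\bar u,\bar v)-\int\Xi\,\dd\nu+S_u+nS_v]$ over measures with ordered support. For convex $\Xi$, which covers even $p$, this is due to Bates and Sohn \cite{BS}. Without convexity, the limit was identified by Chen and Mourrat \cite{CM}. For its Crisanti-Sommers form, see Ref.~\cite[Remark 2.4]{convexCS}.

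\emph{Synchronization} \cite{Panchenko}. Let $\mathcal C$ be the countable family of functions $C(R)=\prod_{i\le j}\lambda_i^{\top}R^{\circ r}\lambda_i$, with $j,r\ge1$ and $\lambda_i\in\mathbb Q^m$, where $\circ$ denotes entrywise powers. Consider a limit in law $(R^{ll'})$ of the overlap matrices of replicas with a fixed self-overlap. Suppose that the Ghirlanda-Guerra identities
\begin{equation}\label{eq:GG}
k\,\E\,\psi\,C(R^{1,k+1})=\E\psi\;\E\,C(R^{12})+\sum_{l=2}^k\E\,\psi\,C(R^{1l})
\end{equation}
hold for all $C\in\mathcal C$, all $k\ge2$ and all bounded functions $\psi$ of the overlaps of the first $k$ replicas. Then $R^{12}$ is almost surely a deterministic function of its trace.

We now interpolate between the clones and the two-species model. Symmetric order parameters were obtained for convex models in Refs.~\cite{Potts,Issa}. The idea of applying the Brascamp-Lieb inequality conditionally on a sampled configuration appears in Ref.~\cite[Lemma 5.6]{BM}.

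\emph{Step 1: the exact constraint.} Let $Q$ have diagonal entries $1$ and other entries $q$. Give $\mathcal M=\{\sigma\in\mathbb R^{m\times N}:\sigma\sigma^\top=NQ\}$ its $O(N)$-invariant probability. A configuration in the window $\sigma\sigma^\top/N=Q+O(\epsilon)$ can be written as $L\sigma'$, with $\sigma'\in\mathcal M$ and $L=(\sigma\sigma^\top/N)^{1/2}Q^{-1/2}=I+O(\epsilon)$. Under any $O(N)$-invariant law, $\sigma'$ is uniform and independent of $L$.

By the standard bound on norms of Gaussian tensors, the Lipschitz constants of our Hamiltonians on balls of radius $O(\sqrt N)$ have mean $O(\sqrt N)$. Replacing $L$ by $I$ thus changes the free energy per spin by $O(\epsilon)$. The window in Eq.~\eqref{eq:Phi} has probability $\exp N[\frac12\log\det Q+O(\epsilon)+o(1)]$, with $\det Q=(1+nq)(1-q)^n$. This accounts for the first two terms of Eq.~\eqref{eq:P}.

\emph{Step 2: interpolation.} For a matrix $R$, put $u(R)=m^{-2}\sum_{ab}R_{ab}$ and $v(R)=(m^{-1}\operatorname{tr}R-u(R))/n$. When $R=\sigma\sigma'^\top/N$, these are multiples of the scalar products of the centers of mass and of the displacements. So there is an independent two-species field $\bar H$ with covariance $N\Xi(u(R),v(R))$.

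Let $h_C$, for $C\in\mathcal C$, be independent Gaussian fields with covariances $C(R)$. Choose amplitudes $a_C>0$ that are invariant under relabeling of the clones, with $\sum a_C^2C(Q)<\infty$. Let $\mathcal C_N$ be finite invariant subsets increasing to $\mathcal C$. Denote by $F_N(s)$ the free energy per spin on $\mathcal M$ with Gibbs weight $e^{\mathcal H}$, where
\begin{equation}
\mathcal H=-\sqrt{1-s}\,\beta\sum_aH(\sigma^a)+\sqrt s\,\bar H(\sigma)+N^{1/4}\sum_{C\in\mathcal C_N}a_Ch_C(\sigma)\,.
\end{equation}
The last term changes $F_N$ by $O(N^{-1/2})$. The first two fields have equal variances on $\mathcal M$, so Gaussian integration by parts gives
\begin{equation}\label{eq:deriv}
F_N'(s)=\frac12\,\E\Big\langle\sum_{ab}\xi(R^{12}_{ab})-\Xi\big(u(R^{12}),v(R^{12})\big)\Big\rangle\,.
\end{equation}

Let $g$ be the vector of all the standard Gaussian couplings. Under $\E\langle\cdot\rangle$, its density given $\sigma$ is proportional to $\exp[-|g|^2/2+\mathcal H(\sigma)-\log Z]$. Here $\mathcal H(\sigma)$ is linear in $g$ and $\log Z$ is convex. The Brascamp-Lieb inequality \cite{BL} therefore bounds the conditional variance of $h_C(\sigma)$ by $C(Q)$. The conditional mean does not depend on $\sigma$, because $O(N)$ acts transitively on $\mathcal M$ and preserves the law of the fields. Hence the covariance of $h_C(\sigma^1)$ with any bounded $\psi$ is $O(1)$.

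By integration by parts, this covariance is $N^{1/4}a_C$ times the difference between the two sides of Eq.~\eqref{eq:GG}. Every subsequential limit thus satisfies Eq.~\eqref{eq:GG}, and in it $R^{12}=\Psi(\operatorname{tr}R^{12})$ for some deterministic $\Psi$. For a permutation matrix $\Pi$, the matrix $\Pi R^{12}\Pi^\top$ has the same law and the same trace as $R^{12}$. It therefore also equals $\Psi(\operatorname{tr}R^{12})$. So $R^{12}$ is almost surely invariant under relabeling, and the bracket in Eq.~\eqref{eq:deriv} vanishes in the limit. Bounded convergence gives $F_N(1)-F_N(0)\to0$.

\emph{Step 3: two spheres.} Consider $\bar H$ on the product of the two spheres with self-overlaps $\bar u,\bar v$. Its law is invariant under $O(N)\times O(nN)$, so its averaged Gibbs measure is uniform. The window $\sigma\sigma^\top/N=Q+O(\epsilon)$ therefore has Gibbs mass tending to one in probability. By Gaussian concentration of the two log-partition functions, restricting to this window does not change the limiting free energy. By Step 1, that limit is also the limit of $F_N(1)$. The two-species formula and Lemma~\ref{lem} now give Proposition~\ref{prop}.

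\section{Analytical solution of the variational problem}

\subsection{RSB$_b$ solution}\label{app:b}

We prove Theorem~\ref{th:b}. Put $\ell(u)=\zeta''(u)^{-1/2}$, so that
\begin{equation}
\tau(u)=-m\ell'(u)=\frac{m(p-2)\,\ell(u)}{2u}\,.
\end{equation}
At $u_0=(p-2)/p$, the function $\xi''(u)(1-u)^2$ takes its maximal value $T_0^2/T^2\ge1$, and $\tau(u_0)=T/T_0\le1$. Since $\rho<c^2<1$, we get $u_0<u_G<q_{\rm EA}$. The function $\tau$ is decreasing, so $\tau<1$ on $(u_0,\infty)$. Consequently $u+b\,\ell(u)$ is strictly increasing there for every $b\in[0,m]$.

Write $\eta=\bar u-u_1$. The first equation in \eqref{eq:b} is $u_1+\sqrt\rho\,\ell(u_1)=\bar u$. By Eq.~\eqref{eq:qG}, it is solved at $q_G$ by $u_1=u_G$, with $\bar v=\ell(u_G)$. In particular $q_G=u_G-(1-\sqrt\rho)\ell(u_G)\in(0,u_G)$. The solution $u_1>u_0$ exists near $q_G$ and for all larger $q$, and it increases with $q$. Hence
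\begin{equation}\label{eq:sign}
n\,[\ell(u_1)-\bar v]=u_1+mc\,\ell(u_1)-1\quad\text{has the sign of }q-q_G\,.
\end{equation}

Now let $q\ge q_G$. Then $x=(m_1-2)\tau(u_1)/m\le x_1<1$, so Eq.~\eqref{eq:b} defines a probability measure. We show that its function $f$ is negative except at $(0,0)$ and $(u_1,0)$. By Lemma~\ref{lem}(i), this identifies the minimizer.

Equations~\eqref{eq:b} and \eqref{eq:int} give $f=f_u=0$ at $(u_1,0)$. For $0<t<1$, the sign of $f_u(tu_1,0)$ is that of $t^{p-2}[1+z(1-t)]-1$. This expression is unimodal, negative at $t=0$ and zero at $t=1$. Since $f(0,0)=f(u_1,0)$, it is first negative and then positive. Thus $f(u,0)<0$ on $(0,u_1)$.

For $s,v\ge0$, put $e_k=[(s+nv)^k+n(s-v)^k]/m$. Taylor expansion gives
\begin{equation}\label{eq:series}
f(u_1+s,v)=\sum_{k\ge2}\Big\{\frac{\zeta^{(k)}(u_1)}{k!}\,e_k-\frac1k\Big[\Big(\frac s\eta\Big)^k+n\Big(\frac v{\bar v}\Big)^k\Big]\Big\}\,.
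\end{equation}
We have $e_2=s^2+nv^2$, and both $|s+nv|$ and $|s-v|$ are at most $(me_2)^{1/2}$. Jensen's inequality then gives
\[
me_k\le(me_2)^{k/2}\le m^{k-1}(s^k+nv^k)\,.
\]
Since $k!\ge k2^{k-2}$, we also have $\zeta^{(k)}/k!\le(\tau/m)^{k-2}/(k\ell^k)$ at $u_1$. As $\tau<1$ and $\eta,\bar v\le\ell(u_1)$, every term of Eq.~\eqref{eq:series} is nonpositive. The terms with $k>p$ are negative unless $s=v=0$. Finally, for $u\le u_1$ and $v>0$, the inequality $f_{uv}\ge0$ gives $f(u,v)\le f(u,0)+f(u_1,v)<0$.

It remains to find the slope of the potential. By stationarity in $x$ and $u_1$,
\begin{equation}
2\,\frac{\dd\Phi}{\dd q}=mn\Big[\xi'(q)-\xi'(u_1)-\frac{q-u_1}{m^2\eta\bar v}\Big]\,.
\end{equation}
The quantity $n(q-u_1)=u_1+m\sqrt\rho\,\ell(u_1)-1$ has the sign of $q-q_{\rm EA}$. Also $1/(m^2\eta\bar v)\ge\xi''(u_1)/\sqrt\rho>\xi''(u_1)$. Hence $\dd\Phi/\dd q$ is positive on $[q_G,q_{\rm EA})$ and negative just beyond $q_{\rm EA}$.

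\subsection{Solutions just below $q_G$}

We prove Theorem~\ref{th:main}. We reduce $f$ to a function of one variable, and then adapt the sign argument for scalar spherical models \cite{Talagrand,JT}. The additional difficulty is that the effective covariance depends on the unknown measure.

\emph{Localization.} As $q\uparrow q_G$, the minimizer $\nu$ converges to the RSB$_b$ measure at $q_G$. Hence $f$ converges in $C^2$ on a compact rectangle containing the supports. By Appendix~\ref{app:b}, its limit vanishes only at $(0,0)$ and $(u_G,0)$. By Lemma~\ref{lem}(iii), the support therefore consists of the origin, whose mass $x_0$ tends to $x_1$, and a nonempty compact set shrinking to $(u_G,0)$.

Near $(u_G,0)$, the quantity $M=-f_{uu}=\chi_u^{-2}-\Xi_{uu}$ is close to $\zeta''(u_G)(1-\rho)/\rho>0$. So $f_u=0$ defines a $C^1$ curve $u=\gamma(v)$ for $0\le v\le\delta$, where $\delta$ is small and independent of $q$. Its slope $\gamma'=\Xi_{uv}/M$ is Lipschitz, and positive for $v>0$. The support away from the origin is $\{(\gamma(v),v):v\in K\}$ for a compact set $K\subset[0,\delta)$. Since $\gamma$ is strictly increasing, the two distribution functions agree along the curve:
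\[
x(s):=\nu(v\le s)=\nu\big(u\le\gamma(s)\big)\,,\qquad 0\le s\le\delta\,.
\]

We have $K\ne\{0\}$. Otherwise Eq.~\eqref{eq:jump} would give Eq.~\eqref{eq:b}, and Eq.~\eqref{eq:sign} would give $f_{vv}(u_1,0)=n(\ell^{-2}-\bar v^{-2})>0$, contrary to Lemma~\ref{lem}(iii).

\emph{Reduction to one variable.} Let $h(v)=f(\gamma(v),v)$. Then $h'(0)=0$, and
\begin{equation}
h''=n\,(B-\chi_v^{-2})\,,\qquad nB=\Xi_{vv}+\Xi_{uv}^2/M\,,
\end{equation}
where all functions are evaluated on the curve. Thus $h''$ has the sign of $E=\chi_v-B^{-1/2}$. On $K$ we have $h=h'=0$ and $E\le0$.

The functions $B$ and $E$ are Lipschitz. Almost everywhere, $\chi_v'=-x$ and $(\chi_u\circ\gamma)'=-x\gamma'$. Differentiating $B$ gives
\begin{equation}
nB'=W-2x\,\frac{\gamma'^3}{\chi_u^3}\,,\qquad W=\Xi_{vvv}+3\Xi_{uvv}\gamma'+3\Xi_{uuv}\gamma'^2+\Xi_{uuu}\gamma'^3\,.
\end{equation}
Therefore
\begin{equation}\label{eq:E}
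E'=\Big(1+\frac{\gamma'^3}{n\chi_u^3B^{3/2}}\Big)(X-x)\,,\qquad X=\frac{W}{2\,(nB^{3/2}+\gamma'^3/\chi_u^3)}\,.
\end{equation}
The function $X$ is Lipschitz, and $E'$ has the sign of $X-x$.

Let $\delta\to0$ and $q\uparrow q_G$. Then $\gamma\to u_G$ and $\gamma'\to0$ uniformly on $[0,\delta]$, while $M'$ stays bounded. Using Eq.~\eqref{eq:Xi}, we obtain the following limits, uniformly almost everywhere, with $\zeta$ and $M$ evaluated at the limit point:
\begin{gather*}
B\to\zeta''\,,\qquad \gamma''\to n\zeta'''/M\,,\qquad W\to n(n-1)\zeta'''\,,\qquad B'\to(n-1)\zeta'''\,,\\
W'\to n(n^2-n+1)\zeta''''+3n^2\zeta'''^{\,2}/M\,.
\end{gather*}
Since $\zeta''\zeta''''=\frac{p-3}{p-2}\zeta'''^{\,2}$, these give
\begin{equation}\label{eq:limits}
X\to\frac{(n-1)\zeta'''}{2\zeta''^{\,3/2}}=x_2\,,\qquad X'\to\frac{\zeta'''^{\,2}}{2\zeta''^{\,5/2}}\,\Gamma(m)\,.
\end{equation}
We fix $\delta$ small and then take $q$ close to $q_G$. On $[0,\delta]$, the function $X-x_0$ then has the sign of $m-m_1$ if $m\neq m_1$, and $X'$ has the sign of $\Gamma(m)$ if $m\neq m_2$.

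\emph{The case $m<m_1$.} Here $x\ge x_0>X$, so $E$ is strictly decreasing. To the right of any point of $K$ we then have $h''<0$, and hence $h<0$. So $K$ is a single point, which is positive.

\emph{The first atom when $m>m_1$.} Suppose that $a=\min K>0$. On $(0,a)$ we have $x=x_0<X$, so $E$ increases strictly to $E(a)\le0$. Then $h''<0$ on $(0,a)$, which contradicts $h'(0)=h'(a)=0$. Hence $K$ contains $0$ and at least one other point.

\emph{The case $m_1<m<m_2$.} Here $X$ is strictly increasing. Suppose that $K$ has a gap $(a,b)$ with $a,b\in K$. On the gap $x$ is constant, so $E'$ changes sign at most once, from negative to positive. Thus $E<\max\{E(a),E(b)\}\le0$ on $(a,b)$, which contradicts $h'(a)=h'(b)=0$.

Therefore $K=[0,v_*]$ with $v_*>0$. On this interval $h$ and $E$ vanish, and Eq.~\eqref{eq:E} gives $x=X$ on $[0,v_*)$. The density of $\nu$ along the arc is $X'>0$. Its atoms have masses $x_0$, $X(0)-x_0$ and $1-X(v_*)$, whose limits follow from Eq.~\eqref{eq:limits}.

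\emph{The case $m>\max(m_1,m_2)$.} Here $X-x$ is strictly decreasing, so $E$ has at most two zeros. By Rolle's theorem, three points in $K$ would give five zeros of $h'$ and four zeros of $h''$. Hence $K=\{0,v_2\}$. As above, $E$ cannot be strictly monotone on $(0,v_2)$. The constant value of $x$ there is thus a value of $X$, and it tends to $x_2$. This completes the proof.

\subsection{At most four clones for $p=3$}\label{app:four}

Let $p=3$ and $\kappa=\frac32m^2\beta^2$, so that $\Xi=\frac\kappa3[u^3+3nuv^2+n(n-1)v^3]$. Assume that the minimizer is not $\delta_{(0,0)}$, and use the notation of Lemma~\ref{lem}(iv). We have $u_1>0$, because $f_u(0,v)>0$ for $v>0$. Put
\[
t=\frac{v_1}{u_1}\,,\quad \lambda=\kappa x^2u_1^3\,,\quad \omega=\frac{xu_1}{\chi_v(v_1)}\,,\quad D=1+nt^2\,,\quad G=2+(n-1)t\,.
\]
Then $z_v=\omega t$, and Eq.~\eqref{eq:jump} gives
\begin{equation}\label{eq:p3}
A(z_u)=\lambda D\,,\qquad A(z_v)=\lambda t^2G\,,\qquad \omega^2\ge\lambda G(1+\omega t)\,.
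\end{equation}
The last relation is an equality if $t>0$, and it is the condition $f_{vv}\le0$ if $t=0$.

Since $D-t^2G=(1-t)[1+t+(n-1)t^2]$, the difference $z_u-z_v$ has the sign of $1-t$. The last equation in \eqref{eq:jump} forces $\max(z_u,z_v)\ge z>1.8$.

Beyond $(u_1,v_1)$, the functions $\chi_u,\chi_v$ decrease with slope at least $x$ in absolute value. For $s,w\ge0$ in the allowed range, it follows that
\begin{equation}\label{eq:F}
-\frac{x^2}\lambda\,f(u_1+u_1s,\,v_1+u_1w)\ge\frac{F_2}2+\frac{F_3}3+\sum_{k\ge4}\frac{(z_us)^k+n(\omega w)^k}{k\lambda}\,,
\end{equation}
where
\begin{align*}
F_2&=M_0s^2-4ntsw+nM_1w^2\,, & M_0&=(1+z_u)D-2\,, & M_1&=\omega^2/\lambda-2-2(n-1)t\,,\\
F_3&=(\alpha-1)s^3-3nsw^2+n(\alpha'-n+1)w^3\,, & \alpha&=z_u^3/\lambda\,, & \alpha'&=\omega^3/\lambda\,.
\end{align*}
The form $F_2$ is positive semidefinite by Lemma~\ref{lem}(iii).

We show that for $n\le3$ the terms of degree at most four in Eq.~\eqref{eq:F} have a nonnegative sum. Then $f<0$ for $(s,w)\ne(0,0)$, and the ordered support has no further point. We use the elementary fact that, for positive coefficients, $a_1s^3-a_2sw^2+a_3w^3\ge0$ on the quadrant when $27a_1a_3^2\ge4a_2^3$.

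\emph{The case $t\ge1$.} Here $z_v>1.8$, so $\alpha'=z_v(1+z_v)G/t\ge5G/t$. Since $n-1\le G/t$, we get $\alpha'-n+1\ge4G/t$. Also $\lambda\ge1/(t^2G)$, and hence
\[
\alpha\ge\lambda^{1/2}D^{3/2}\ge \frac{D^{3/2}}{t\sqrt G}\ge2\,,
\]
where we used $D\ge G$ and $D\ge2t$. Therefore
\[
(\alpha-1)(\alpha'-n+1)^2\ge8(DG)^{3/2}/t^3\ge8(2n)^{3/2}>4n\,,
\]
and $F_3\ge0$.

\emph{The case $t<1$.} Here $z_u>1.8$, which gives $\alpha=z_u(1+z_u)D>5$, $M_0>\frac45$ and $\lambda D>\frac98$. Since $G(1+\frac32t)\ge2D$, Eq.~\eqref{eq:p3} yields
\begin{equation}\label{eq:omega}
\frac{\omega^2}{1+\omega t}>\frac{9/4}{1+\frac32t}\,,\qquad\text{that is,}\quad \omega>\frac32\,.
\end{equation}
So far $n\ge1$ was arbitrary. Put $\theta=2nt/M_0\le\frac52nt$ and $r=s-\theta w$. Completing the square gives $F_2\ge\frac45r^2$. For $n\le3$,
\[
\alpha'\ge\omega G(1+\omega t)\ge3+\tfrac32(n+2)t\ge3+\theta\,.
\]
Consequently,
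\[
F_3\ge\big[4s^3-2nsw^2+n(4-n)w^3\big]-nrw^2\ge-nrw^2\,,
\]
because $108(4-n)^2\ge32n$. The term $k=4$ is at least $\frac n4\omega\alpha'w^4\ge\frac98nw^4$. The sum to be bounded is therefore at least
\[
\tfrac25r^2-\tfrac n3rw^2+\tfrac98nw^4\ge0\,.
\]
This proves the first part of Theorem~\ref{th:p3}.

\subsection{Five clones for $p=3$}

For $m\ge6$, the second part of Theorem~\ref{th:p3} follows from Theorem~\ref{th:main} and Table~\ref{tab}. Let $m=5$ and $T^2\le3/8$, and keep the notation of Appendix~\ref{app:four}.

We first bound the parameters when $t\le0.03$. Since $\varphi$ is minimal at $1$, we have $\varphi(z_u)\le-4\varphi(1)<\varphi(3)$, so $z_u<3$. Then $A(z_v)\le A(z_u)t^2G<0.0043$, so $z_v<0.068$. The bound $\varphi(s)\ge-s^2/6$ now gives $\varphi(z_u)<0.0031<\varphi(1.87)$. Together with Eq.~\eqref{eq:omega}, we have
\begin{equation}\label{eq:bounds}
1.8<z_u<1.87\,,\qquad z_v<0.068\,,\qquad \lambda<1.22\,,\qquad \omega>1.5\,.
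\end{equation}

\emph{The value $t=0.03$ is impossible.} At this value, $G=2.09$ and $\omega^2=\lambda G(1+z_v)<1.66^2$. Thus $M_0<0.89$ and $M_1=t(G\omega-3)<0.47\,t$. But positivity of $F_2$ requires $M_0M_1\ge16t^2=0.48\,t$.

\emph{For a one-step minimizer with $t\le0.03$, the value $x=2/3$ is impossible.} For a measure of the form \eqref{eq:onestep},
\begin{equation}\label{eq:bars}
\bar u=u_1(1+x/z_u)\,,\qquad \bar v=u_1(t+x/\omega)\,.
\end{equation}
We use $\bar u+4\bar v=1$, the definition of $\lambda$ and Eq.~\eqref{eq:bounds}. At $x=2/3$ they would give
\[
T^2=\frac{75\,x^2}{2\lambda\,[1+4t+x(1/z_u+4/\omega)]^3}>0.39>\frac38\,.
\]

Suppose now that the minimizer is of the form \eqref{eq:onestep} for all $q\in[0,q_G]$. Let $I$ be the set of those $q$ at which $x\le2/3$ and $t\le0.03$. It contains $q_G$, where $t=0$ and $x=x_1<2/3$. By Lemma~\ref{lem}(ii)--(iii), $x$ is continuous in $q$, and so is $t$ wherever $x<1$. Thus $I$ is closed. Neither bound can be attained, so $I$ is also open in $[0,q_G]$. Hence $0\in I$.

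However, Eqs.~\eqref{eq:bounds} and \eqref{eq:bars} give $q=u_1(1-t+x/z_u-x/\omega)>0$ on $I$. This contradiction shows that the support has more than two points for some $q\in[0,q_G)$. That property is open under weak convergence, so it holds on an interval of positive overlaps. This completes the proof of Theorem~\ref{th:p3}.

\end{document}
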